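# One Minty Point Suffices: Last-Iterate Convergence of Regret Matching in Polymatrix Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study extragradient Regret Matching⁺ (ExRM⁺) and smooth predictive Regret Matching⁺ (SPRM⁺) in finite games whose regret operator satisfies only the Minty condition. Their known convergence in zero-sum matrix games uses the fact that *every* Nash equilibrium is a Minty point. With a single Minty point, the equilibrium set can be nonconvex and contain unstable points, and existing analyses give only convergence to this set and an $O(1/\sqrt T)$ best-iterate rate.

We prove that in polymatrix games, and in particular in two-player general-sum games, one Minty point makes both algorithms converge to a single equilibrium. Under an explicit step-size condition, the total movement and the sum of all Nash gaps are bounded uniformly over initial points. This gives a tight $O(1/T)$ best-iterate rate. Both bounds also hold for extragradient and optimistic gradient on every affine variational inequality over a polytope that has a Minty solution. A $3\times3\times2$ game shows that pairwise interaction cannot be dropped. The analysis rests on a self-similarity of the Minty inequality around each equilibrium.

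## 1 Introduction

Regret Matching⁺ and its variants are the standard local learners in large-scale game solving. Farina et al. (2023) introduced two stabilized variants, ExRM⁺ and SPRM⁺. They apply extragradient (EG; Korpelevich, 1976) and optimistic gradient (OG; Popov, 1980) to the *regret operator* of the game. Cai et al. (2025) observed that in zero-sum matrix games this operator, although not monotone, satisfies the Minty condition. That condition drives the gap to zero, but leaves open whether the strategies keep drifting along the equilibrium set. Cai et al. excluded such drift through a geometric description of the limit points.

Their description uses much more than the Minty condition: every equilibrium is a Minty point, and equilibria are exchangeable. Both properties are easily lost. Suppose two players each lose $1$ if both take an optional action, which they do with probabilities $b_1,b_2$. The equilibria form the nonconvex set $\{b_1b_2=0\}$, and only $b_1=b_2=0$ is a Minty point. This raises the following question.

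> *In which games does the Minty condition on the regret operator, by itself, force the iterates to converge?*

Subsequent work has treated the two sides of this question separately. Under Minty-type conditions, Meng et al. (2025), Zhang et al. (2025) and Sullins and Kash (2026) obtain convergence to the equilibrium set or $O(1/\sqrt T)$ best-iterate rates for regret-matching algorithms. Nguyen et al. (2026) and Li and Huang (2026) prove convergence to a single equilibrium for parameter-free variants, in zero-sum matrix games.

The picture for gradient methods is similar. Linear rates are known for monotone affine problems (Tseng, 1995; Wei et al., 2021). Lazarsfeld et al. (2026) study linear rates in harmonic games, and show that in the polymatrix case an *interior* Minty point again makes every equilibrium a Minty point. With an arbitrary Minty point, EG and OG are known to converge along subsequences (see Arefizadeh and Nedić, 2025). Stronger guarantees come from different algorithms, based on cutting planes (Ye and He, 2015; Anagnostides et al., 2025).

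We show that the answer depends on whether the players interact in pairs. Our **main results** are the following.

1. **Convergence of the iterates.** In every polymatrix game satisfying the Minty condition, ExRM⁺ and SPRM⁺ converge to a single Nash equilibrium (Theorem 2). This covers all step sizes allowed by Cai et al., and so contains their asymptotic convergence theorems.

2. **Bounded total gap.** In these games the sum of the gaps over all iterations is bounded independently of the initial point, and so is the length of the trajectory (Theorem 3). The step-size range is unchanged if the Minty point weights the players equally, and otherwise shrinks by an explicit factor. The best-iterate rate thus improves from $O(1/\sqrt T)$ to $O(1/T)$, with a game-dependent constant. This rate is tight, and no last-iterate rate holds uniformly over initial points (Proposition 3).

   **Technical contribution.** Shrinking the strategy space towards *any* equilibrium carries a Minty point to a Minty point of the shrunken space (Lemma 4). We apply this fact at several scales at once. The result is a Lyapunov function that decreases in proportion to the residual, where the usual one decreases in proportion to its square.

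3. **Other algorithms.** The same bounds hold for EG and OG on affine variational inequalities over polytopes with a Minty solution (Theorem 4). Convergence to a single equilibrium also holds for the parameter-free algorithms of Zhang et al. (2025) (Theorem 5).

4. **Pairwise interaction is needed.** In an explicit three-player game satisfying the Minty condition, ExRM⁺ and SPRM⁺ circle forever with vanishing gap, from almost every initial point near the Minty point (Theorem 1).

## 2 Preliminaries on the Regret Operator

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\Delta^d$ for the simplex, and $\Delta^d_\ge=\{u\in\mathbb R^d_+:\|u\|_1\ge1\}$. For a finite game in which player $i$ has $d_i$ actions, let $\mathcal Z=\prod_i\Delta^{d_i}$ and $\mathcal Z_\ge=\prod_i\Delta^{d_i}_\ge$.

Player $i$ has expected loss $J_i(x)=\langle\ell_i(x),x_i\rangle$, where $\ell_i$ is multilinear in the other players' strategies. The game is *polymatrix* if $\ell_i(x)=\sum_{j\ne i}A_{ij}x_j$. Every two-player game is polymatrix. The set $E$ of Nash equilibria is the zero set of
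$$\operatorname{Gap}(x)=\sum_i\max_{y_i\in\Delta^{d_i}}\langle\ell_i(x),x_i-y_i\rangle .$$

For a closed convex set $X$ and a continuous operator $G$, a point $e\in X$ *solves* $\mathrm{VI}(X,G)$ if $\langle G(e),y-e\rangle\ge0$ for all $y\in X$. It is a *Minty point* if $\langle G(y),y-e\rangle\ge0$ for all $y\in X$. Every Minty point is a solution.

**The regret operator and the Minty condition.** Define
$$g(z)=\big(z_i/\|z_i\|_1\big)_i,\qquad F_i(z)=\ell_i(x)-J_i(x)\mathbf 1\quad\text{with }x=g(z).$$
Nonzero vectors $a,b\in\mathbb R_+^d$ satisfy
$$\Big\|\frac a{\|a\|_1}-\frac b{\|b\|_1}\Big\|\le(1+\sqrt d)\frac{\|a-b\|}{\|a\|_1}.\tag{1}$$
Hence $g$ and $F$ are Lipschitz on $\mathcal Z_\ge$. Let $L$ be a Lipschitz constant of $F$. Since $\langle F_i(z),z_i\rangle=0$, every $e_i\in\Delta^{d_i}$ and $a\ge1$ satisfy
$$\langle F_i(z),z_i-ae_i\rangle=a\langle\ell_i(x),x_i-e_i\rangle.\tag{2}$$

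The game satisfies the *Minty condition* if $\mathrm{VI}(\mathcal Z_\ge,F)$ has a Minty point $z^\star$. We write $z^\star_i=\omega_ix^\star_i$ with $x^\star\in\mathcal Z$ and $\omega_i\ge1$, and set
$$G(x)=\big(\omega_i\ell_i(x)\big)_i,\qquad \kappa=\max_i\omega_i/\min_i\omega_i .$$
By (2), $z^\star$ is a Minty point of $F$ exactly when $x^\star$ is a Minty point of $\mathrm{VI}(\mathcal Z,G)$. This is the weighted Minty condition of Zhang et al. (2025). The solution set of $\mathrm{VI}(\mathcal Z,G)$ is $E$.

For example, take a zero-sum game with an equilibrium $x^\star$. Add arbitrary nonnegative losses for each player $i$ at outcomes where her own action is outside the support of $x_i^\star$. The resulting general-sum game satisfies the Minty condition with $\kappa=1$.

**ExRM⁺ and SPRM⁺.** Both algorithms start from $w^0=v^0\in\mathcal Z$ and iterate
$$z^t=\Pi_{\mathcal Z_\ge}\big(w^t-\eta F(v^t)\big),\qquad w^{t+1}=\Pi_{\mathcal Z_\ge}\big(w^t-\eta F(z^t)\big).\tag{3}$$
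For ExRM⁺ we set $v^{t+1}=w^{t+1}$ and $\chi=1$. For SPRM⁺ we set $v^{t+1}=z^t$ and $\chi=2$. A step size is *admissible* if $0<\chi\eta L<1$. This includes the ranges $\eta L<1$ and $\eta L\le1/8$ of Cai et al. (2025). The strategy profile and the residual are
$$x^t=g(z^t),\qquad \delta_t^2=\|z^t-w^t\|^2+\|w^t-v^t\|^2 .$$
Note that $\|z^t-v^t\|^2\le\chi\delta_t^2$.

Some estimates concern one step from an arbitrary *state* $(w,v)\in\mathcal Z_\ge^2$, with $v=w$ for ExRM⁺. We then drop the index $t$ and denote the next state by $(w^+,v^+)$. States range over a fixed bounded set. Constants $c,C>0$ and $O(\cdot)$ may depend on this set, the game, $z^\star$ and $\eta$. Unless stated otherwise, they do not depend on $t$ or the initial point.

The next two lemmas collect standard estimates. They are proved in Appendix A.

**Lemma 1.** *For every state, player $i$ and $u_i\in\Delta_\ge^{d_i}$,*
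$$\begin{aligned}\|w_i^+-u_i\|^2+\|w_i^+-v_i^+\|^2\le{}&\|w_i-u_i\|^2-\|z_i-w_i\|^2\\&-2\eta\langle F_i(z),z_i-u_i\rangle+\chi\eta^2\|F_i(z)-F_i(v)\|^2.\end{aligned}\tag{4}$$
*Moreover, $\|w^+-w\|+\|g(w)-x\|+\operatorname{Gap}(x)\le C\delta$. In a polymatrix game, also $\operatorname{dist}(x,E)\le C\delta$.*

**Lemma 2.** *Under the Minty condition and for admissible $\eta$,*
$$\|w^T-z^\star\|^2+\|w^T-v^T\|^2+(1-\chi^2\eta^2L^2)\sum_{t<T}\delta_t^2\le\|w^0-z^\star\|^2 .$$
*In particular, the states are uniformly bounded, $\operatorname{Gap}(x^t)\to0$, and $\min_{t<T}\operatorname{Gap}(x^t)\le C/\sqrt T$.*

## 3 Non-convergence with Three-Way Interactions

We first show that Lemma 2 does not lead to convergence of the iterates in general finite games.

Players 1 and 2 have actions $\{\mathsf H,\mathsf T,\mathsf B\}$, and player 3 has actions $\{\mathsf O,\mathsf B\}$. Let $b_i=x_i(\mathsf B)$, and let $s_i=x_i(\mathsf H)-x_i(\mathsf T)$ for $i=1,2$. The game $\Gamma$ has losses
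$$\begin{aligned}J_1&=b_1(b_2-b_3)+b_1b_2b_3+b_3s_1s_2,\\ J_2&=b_2(b_3-b_1)+b_1b_2b_3-b_3s_1s_2,\\ J_3&=b_3(b_1-b_2)+b_1b_2b_3 .\end{aligned}$$
Let $x^\star$ be the profile with $b=0$ and $s=0$. A player who uses $x_i^\star$ has loss zero whatever the others do. Therefore
$$\sum_i\langle\ell_i(x),x_i-x_i^\star\rangle=3b_1b_2b_3\ge0,$$
and the Minty condition holds with $z^\star=x^\star$.

**Theorem 1 (Cycling with vanishing gap).** *For ExRM⁺ or SPRM⁺ on $\Gamma$ with any admissible step size, there is $\epsilon>0$ with the following property. Suppose $w^0\in\mathcal Z$ is within $\epsilon$ of $x^\star$ and has $b\ne0$ and $s\ne0$. Then $(s_1,s_2)$ stays bounded away from the origin and winds around it infinitely often. Moreover, $\operatorname{Gap}(x^t)\to0$ but $\sum_t\operatorname{Gap}(x^t)=\infty$.*

The proof is in Appendix B. The first terms of the losses equalize the $b_i$. The second terms push them to zero so slowly that they are square-summable but not summable. The last terms form a matching-pennies game with stake $b_3$. Its total rotation is infinite, while its total damping is finite.

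## 4 Convergence Properties in Polymatrix Games

Comparing $w$ with a rescaled equilibrium $(a_ie_i)_i$ weights player $i$ by $a_i$, by (2). The Minty condition requires the weights $\omega_i$ instead. We therefore define, for $e\in E$,
$$U(e)=\sum_i\omega_i\min_{a\ge1}\frac{\|w_i-ae_i\|^2}{a}+\|w-v\|_w^2,\qquad \|y\|_w^2=\sum_i\frac{\omega_i\|y_i\|^2}{\|w_i\|_1}.$$
The minimum over all $a>0$ would be $2(\|e_i\|\|w_i\|-\langle e_i,w_i\rangle)$. So $U$ adapts to $\mathcal Z_\ge$ the Cauchy–Schwarz deficit used for zero-sum games by Nguyen et al. (2026) and Li and Huang (2026).

We write $U^+$ for the value at the next state and $U_t$ for the value at time $t$. Let $\delta_w^2=\|z-w\|_w^2+\|w-v\|_w^2$, so that $c\delta\le\delta_w\le C\delta$. The following lemma is proved in Appendix A.

**Lemma 3.** *For every state and every $e\in E$,*

1. $c(\|x-e\|+\delta)\le\sqrt{U(e)}\le C(\|x-e\|+\delta)$;
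2. $U^+(e)\le U(e)-2\eta\langle G(x),x-e\rangle-(1-\kappa\chi^2\eta^2L^2)\delta_w^2+C\delta^2\sqrt{U(e)}$.

The difficulty is that $\langle G(x),x-e\rangle$ can be negative arbitrarily close to $e$. We handle it in a general setting. In Lemmas 4 and 5 and Propositions 1 and 2, **$X$ is any polytope, $G$ is any affine operator, $E$ is the solution set of $\mathrm{VI}(X,G)$, and $x^\star$ is a Minty point.**

### 4.1 Convergence of the Iterates

**Lemma 4 (Self-similarity of the Minty inequality).** *Let $e\in E$ and $y',m\in X$ satisfy $\langle G(e),e-m\rangle\ge0$ and $\langle G(y'),y'-m\rangle\ge0$. For $\alpha\in[0,1]$ and $y=(1-\alpha)e+\alpha y'$,*
$$(1-\alpha)\langle G(y),y-e\rangle+\alpha\langle G(y),y-m\rangle\ge0 .$$

*Proof.* The left side equals $\alpha\langle G(y),y'-m\rangle$. Since $G$ is affine, this is
$$\alpha(1-\alpha)\big[\langle G(e),y'-e\rangle+\langle G(e),e-m\rangle\big]+\alpha^2\langle G(y'),y'-m\rangle .$$
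All three inner products are nonnegative. ∎

So any violation of the Minty inequality for $e$, close to $e$, is paid for by slack in the inequality for $x^\star$. Along a trajectory that slack is summable, which permits a quasi-Fejér argument.

**Proposition 1.** *Let $x^t\in X$ have a limit point $p\in E$. Suppose that nonnegative numbers $U_t(e)$, for $e\in\{x^\star,p\}$, satisfy*
$$U_{t+1}(e)\le U_t(e)-\langle G(x^t),x^t-e\rangle+\varepsilon_t,\qquad \varepsilon_t\ge0,\quad\sum_t\varepsilon_t<\infty .$$
*Suppose also that, along any subsequence, $U_t(p)\to0$ if and only if $x^t\to p$. Then $x^t\to p$.*

*Proof.* Let $q_t=\langle G(x^t),x^t-x^\star\rangle\ge0$. Taking $e=x^\star$ gives $\sum_tq_t<\infty$.

Since $X$ is a polytope, $2y-p\in X$ for all $y\in X$ sufficiently close to $p$. Hence there are $r>0$ and $t_0$ such that $t\ge t_0$ and $U_t(p)\le r$ imply $2x^t-p\in X$. For such $t$, Lemma 4 with $\alpha=1/2$ and $m=x^\star$ gives $\langle G(x^t),x^t-p\rangle\ge-q_t$. Thus
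$$U_{t+1}(p)\le U_t(p)+q_t+\varepsilon_t .$$
Given $r'\in(0,r]$, choose $t_1\ge t_0$ with $U_{t_1}(p)+\sum_{t\ge t_1}(q_t+\varepsilon_t)\le r'$. This is possible because $p$ is a limit point. By induction, $U_t(p)\le r'$ for all $t\ge t_1$. Hence $U_t(p)\to0$. ∎

**Theorem 2 (Last-iterate convergence).** *In a polymatrix game satisfying the Minty condition, run ExRM⁺ or SPRM⁺ with any admissible step size. Then $w^t$ and $z^t$ converge to a common point $\hat z\in\mathcal Z_\ge$, and $g(\hat z)$ is a Nash equilibrium.*

*Proof.* By Lemma 2, $x^t$ has a limit point $p\in E$, and $\sum_t\delta_t^2<\infty$. By Lemma 3, Proposition 1 applies to the operator $2\eta G$ with $\varepsilon_t=C\delta_t^2$. So $x^t\to p$, and $g(w^t)\to p$ by Lemma 1.

It remains to show that each $\|w_i^t\|$ converges. Test the projection defining $w_i^{t+1}$ against the point $w_i^{t+1}+z_i^t\in\Delta^{d_i}_\ge$. Since $\langle F_i(z^t),z_i^t\rangle=0$, we get $\langle w_i^{t+1}-w_i^t,z_i^t\rangle\ge0$. Therefore
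$$\|w_i^{t+1}\|^2-\|w_i^t\|^2=2\langle w_i^{t+1}-w_i^t,z_i^t\rangle+\|w_i^{t+1}-z_i^t\|^2-\|w_i^t-z_i^t\|^2\ge-\delta_t^2 .$$
A bounded sequence with summable decreases converges. Thus $w^t$ converges, and $\|z^t-w^t\|\le\delta_t\to0$. ∎

### 4.2 Total Gap and Best-Iterate Convergence Rate

Proposition 1 gives no rate, because the neighborhood it uses shrinks as $p$ approaches a smaller face of $X$. To control this, we stratify the solution set.

Write $X=\{y:\sigma_a(y)\ge0,\ 1\le a<N\}$, where the $\sigma_a$ are affine and $1$-Lipschitz. Let $\operatorname{supp}(y)=\{a:\sigma_a(y)>0\}$ and
$$E_k=\{x^\star\}\cup\{e\in E:|\operatorname{supp}(e)|<k\}.$$
These sets are compact, and $\{x^\star\}=E_0\subseteq\dots\subseteq E_N=E$.

**Lemma 5.** *There is $\gamma\in(0,1]$ such that $\sigma_a(e)\ge\gamma\operatorname{dist}(e,E_{k-1})$ for all $k\ge1$, $e\in E_k$ and $a\in\operatorname{supp}(e)$.*

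*Proof.* The set $E$ is a finite union of polytopes (Appendix A). Let $\nu>0$ be a lower bound on all positive values that the functions $\sigma_a$ take at their vertices.

We may assume $e\ne x^\star$. Write $e$ as a convex combination of vertices of one of these polytopes. Let $\theta$ be the total weight on vertices with $\sigma_a>0$, so that $\sigma_a(e)\ge\theta\nu$.

If $\theta<1$, delete those vertices and renormalize. The resulting point lies in $E$ and has support in $\operatorname{supp}(e)\setminus\{a\}$, so it lies in $E_{k-1}$. Hence $\operatorname{dist}(e,E_{k-1})\le\theta\operatorname{diam}X$. This bound is trivial if $\theta=1$. The lemma follows. ∎

The next proposition upgrades square-summable residuals to summable ones.

**Proposition 2.** *Let $x^t\in X$, $\delta_t\ge0$ and $\Lambda\ge1$, and let $U_t:E\to\mathbb R_+$ be continuous. Suppose that $\sum_t\delta_t^2\le\Lambda$ and that, for all $t$ and all $e\in E$,*

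- *(i)* $\Lambda^{-1}(\|x^t-e\|+\delta_t)\le\sqrt{U_t(e)}\le\Lambda(\|x^t-e\|+\delta_t)$;
- *(ii)* $U_{t+1}(e)\le U_t(e)-\langle G(x^t),x^t-e\rangle-\delta_t^2/\Lambda+\Lambda\delta_t^2\sqrt{U_t(e)}$;
- *(iii)* $\operatorname{dist}(x^t,E)\le\Lambda\delta_t$.

*Then $\sum_t\delta_t$ is bounded by a constant depending only on $X$, $G$ and $\Lambda$.*

*Proof.* If $\delta_t=0$, then $x^t\in E$ and $U_t(x^t)=0$. Then (ii) and (i) give $\delta_{t+1}=0$. So we need only consider the initial stretch of times with $\delta_t>0$.

*Step 1: the Lyapunov function.* Set $K=12\Lambda^2/\gamma$ and $M=1+K^{2N}$. Fix $t$, and write $x=x^t$ and $\delta=\delta_t$. Define
$$D_k=\min_{e\in E_k}\sqrt{U_t(e)},\qquad \Psi_k=\min_{j\le k}K^jD_j,\qquad \Phi_t=\sum_{k=0}^NM^{N-k}\Psi_k .$$
By (i), $D_0\ge\dots\ge D_N>0$. Let $e_k\in E_k$ attain $D_k$, and let $j(k)$ be the smallest index attaining $\Psi_k$. For $y\in X$, put
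$$\phi_k(y)=\frac{K^{j(k)}}{D_{j(k)}}\langle G(y),y-e_{j(k)}\rangle,\qquad Q_{-1}=0,\qquad Q_k=\phi_k+MQ_{k-1}.$$
The coefficient in $\phi_k$ equals $K^{2j(k)}/\Psi_k$, so it is at least $1/\Psi_k$. Finally, let $\mathcal B_k=\{y\in X:\|y-x\|\le2\Lambda D_k\}$. These sets decrease with $k$ and contain $x$.

*Step 2: $Q_k\ge Q_{k-1}\ge0$ on $\mathcal B_k$ for every $k$.* For $k=0$ this is the Minty inequality. Let $k\ge1$ and assume the claim for $k-1$. There are two cases.

• *Case 1: $j(k)<k$.* Then $\phi_k=\phi_{k-1}$. Hence $Q_k-Q_{k-1}=M(Q_{k-1}-Q_{k-2})\ge0$ on $\mathcal B_k$.

• *Case 2: $j(k)=k$.* Then $K^kD_k<\Psi_{k-1}\le K^{k-1}D_{k-1}$, so $D_k<D_{k-1}/K$. Write $e=e_k$. By (i), $\|x-e\|+\delta\le\Lambda D_k$. For any $e'\in E_{k-1}$, (i) then gives $D_{k-1}\le\Lambda(\|e-e'\|+\Lambda D_k)$. Thus $\operatorname{dist}(e,E_{k-1})\ge D_{k-1}/(2\Lambda)$. By Lemma 5,
$$\sigma_a(e)\ge\rho:=\frac{\gamma D_{k-1}}{2\Lambda}\qquad\text{for all }a\in\operatorname{supp}(e).$$

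Given $y\in\mathcal B_k$, set
$$\alpha=\frac{3\Lambda D_k}{\rho}=\frac{KD_k}{2D_{k-1}}<\frac12,\qquad y'=e+\frac{y-e}{\alpha}.$$
Since $\|y-e\|\le3\Lambda D_k$, we have $\|y'-e\|\le\rho$. So $\sigma_a(y')\ge0$ for $a\in\operatorname{supp}(e)$. For the other indices, $\sigma_a(y')=\sigma_a(y)/\alpha\ge0$. Hence $y'\in X$. Also $\|y'-x\|\le\rho+\Lambda D_k\le2\Lambda D_{k-1}$, so both $y'$ and $e$ lie in $\mathcal B_{k-1}$.

The function $Q_{k-1}$ is a positive combination of $\phi_0,\dots,\phi_{k-1}$. It therefore has the form
$$Q_{k-1}(u)=\theta\langle G(u),u-m\rangle,\qquad m\in X,\quad\theta\ge1/\Psi_{k-1}.$$
By induction it is nonnegative at $e$, $y'$ and $y$. Lemma 4 now gives
$$\langle G(y),y-e\rangle\ge-\frac{\alpha}{1-\alpha}\,\frac{Q_{k-1}(y)}{\theta}\ge-2\alpha\Psi_{k-1}Q_{k-1}(y)\ge-K^kD_k\,Q_{k-1}(y).$$
Hence $\phi_k(y)\ge-K^{2k}Q_{k-1}(y)$, and $Q_k(y)\ge Q_{k-1}(y)$ by the choice of $M$.

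*Step 3: descent.* Let $j=j(k)$, and let $\Psi_k^+$ be the value of $\Psi_k$ at time $t+1$. Concavity of the square root and (ii) give
$$\Psi_k^+\le K^j\sqrt{U_{t+1}(e_j)}\le\Psi_k+\frac{K^j}{2D_j}\big(U_{t+1}(e_j)-U_t(e_j)\big)\le\Psi_k-\frac{\phi_k(x)}2-\frac{\delta^2}{2\Lambda\Psi_k}+\frac{\Lambda K^N}{2}\delta^2 .$$
Multiply by $M^{N-k}$ and sum over $k$. By Step 2, $\sum_kM^{N-k}\phi_k(x)=Q_N(x)\ge0$. By (i) and (iii), $\Psi_N\le K^ND_N\le2K^N\Lambda^2\delta$. Keeping the negative $\delta^2$ term only for $k=N$, we obtain
$$\Phi_{t+1}\le\Phi_t-\frac{\delta_t}{4K^N\Lambda^3}+C\delta_t^2 .$$
Finally, $\Phi_t\ge0$, and $\Phi_0\le C\sqrt{U_0(x^\star)}\le C\Lambda(\operatorname{diam}X+\sqrt\Lambda)$. Summing over $t$ completes the proof. ∎

Our main result follows.

**Theorem 3 (Bounded total gap).** *In a polymatrix game satisfying the Minty condition, run ExRM⁺ or SPRM⁺ with $0<\sqrt\kappa\,\chi\eta L<1$. There is a constant $C$ such that, for every $w^0\in\mathcal Z$,*
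$$\sum_{t=0}^\infty\Big(\operatorname{Gap}(x^t)+\operatorname{Gap}(g(w^t))+\operatorname{dist}(x^t,E)+\|w^{t+1}-w^t\|\Big)\le C .$$
*In particular, $\min_{t<T}\operatorname{Gap}(x^t)\le C/T$, and at most $C/\varepsilon$ iterates have gap larger than $\varepsilon$.*

*Proof.* Apply Proposition 2 to $X=\mathcal Z$ and the operator $2\eta G$. Lemma 2 bounds the states and $\sum_t\delta_t^2$ uniformly in $w^0$. Lemma 3 gives (i) and (ii), and Lemma 1 gives (iii). Thus $\sum_t\delta_t\le C$. Each summand in the theorem is $O(\delta_t)$, by Lemma 1 and because $\operatorname{Gap}$ is Lipschitz. ∎

For SPRM⁺, this means that each player has bounded regret even against a comparator who best-responds in every round.

### 4.3 Tightness of the Rates

The following examples are given in Appendix C. All three satisfy the Minty condition with $\kappa=1$.

**Proposition 3.** *There are three fixed games in which the following hold, for either algorithm, every admissible step size, and some $c>0$.*

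1. *In a $2\times2$ game, for every $T$ some initial point gives $\min_{t<T}\operatorname{Gap}(x^t)\ge c/T$.*
2. *In a $3\times2$ game, if $\eta\le1/20$, then for every $T$ some initial point gives $\sup_{t\ge T}\operatorname{Gap}(x^t)\ge c$.*
3. *In a $2\times2\times2$ game, for every $T$ some initial point gives $\min_{t<T}\operatorname{Gap}(x^t)\ge c/\sqrt T$.*

So, uniformly over initial points, the best-iterate rate guaranteed by the Minty condition is exactly $1/T$ for polymatrix games and exactly $1/\sqrt T$ for general finite games.

## 5 Last-Iterate Convergence of Related Algorithms

Propositions 1 and 2 do not refer to a particular update rule. We state two further consequences, which are proved in Appendix D.

EG and OG for $\mathrm{VI}(X,G)$ are the two versions of (3) with $(\mathcal Z_\ge,F)$ replaced by $(X,G)$, started from $w^0=v^0\in X$.

**Theorem 4 (EG and OG).** *Let $X$ be a polytope and let $G$ be affine and $L$-Lipschitz. Suppose $\mathrm{VI}(X,G)$ has a Minty point. Then EG with $0<\eta L<1$ and OG with $0<\eta L<1/2$ converge to a solution. Moreover, uniformly in $w^0\in X$,*
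$$\sum_{t=0}^\infty\Big(\|w^{t+1}-w^t\|+\max_{y\in X}\langle G(z^t),z^t-y\rangle\Big)\le C.$$

The parameter-free algorithm IR-PRM⁺ of Zhang et al. (2025) can be written as
$$z_i^t=\big[w_i^t-\ell_i(g(v^t))+\tau_i^t\mathbf 1\big]^+,\qquad w_i^{t+1}=\big[w_i^t-F_i(z^t)+\pi_i^t\mathbf 1\big]^+ .$$
Here $\tau_i^t$ is chosen so that $\|z_i^t\|=\|w_i^t\|$, the profile is $x^t=g(z^t)$, and $\pi_i^t=\tau_i^t-\langle\ell_i(g(v^t)),x_i^t\rangle$. The choice $v^{t+1}=w^{t+1}$ gives IREG-PRM⁺. The choice $v^{t+1}=z^t$ gives the previous-utility prediction studied by Sullins and Kash (2026).

**Theorem 5 (Parameter-free regret matching).** *In a polymatrix game satisfying the Minty condition, start either version from $w^0=v^0\ge0$ with all blocks nonzero. Then $x^t$ converges to a Nash equilibrium.*

## 6 Conclusions

When players interact in pairs, a single Minty point is enough for smoothed regret matching to converge to one equilibrium, and for suitable step sizes to do so with finite total movement and finite total gap. The equilibrium set need not be convex, exchangeable or stable. With three-way interactions these conclusions fail.

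Some questions remain open. The constant in Theorem 3 depends on polyhedral condition numbers and, in our proof, exponentially on the number of actions. We do not know its true size, or whether the factor $\sqrt\kappa$ in the step-size condition is needed. Proposition 3 excludes last-iterate rates that are uniform in the initial point, but we have not determined whether each individual trajectory converges linearly.

## A Proofs of Lemmas 1–3

We use one external result.

**Fact (Robinson, 1981).** *If the graph of a set-valued map $\mathcal S$ between Euclidean spaces is a finite union of polyhedra, then there are $C,r>0$ such that $\operatorname{dist}(y,\mathcal S(0))\le C\|p\|$ whenever $\|p\|\le r$ and $y\in\mathcal S(p)$.*

Let $X$ be a polytope and $G$ affine, and let $\mathcal S(p)$ be the solution set of $\mathrm{VI}(X,G-p)$. For each face of $X$, consider the pairs $(p,y)$ with $y$ in that face and $p-G(y)$ in its normal cone. These pairs form a polyhedron, and the graph of $\mathcal S$ is the union of these polyhedra. So $\mathcal S(0)$ is a finite union of polytopes. Since $X$ is bounded, the restriction $\|p\|\le r$ can be dropped:
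$$y\text{ solves }\mathrm{VI}(X,G-p)\quad\Longrightarrow\quad\operatorname{dist}(y,\mathcal S(0))\le C\|p\|.\tag{5}$$

We also use the form of the projection given by its optimality conditions:
$$\Pi_{\Delta_\ge^d}(y)=[y+\lambda\mathbf 1]^+\quad\text{for some }\lambda\ge0.\tag{6}$$

**Proof of Lemma 1.** The two projections in (3) give
$$\begin{aligned}2\eta\langle F_i(z),w_i^+-u_i\rangle&\le\|w_i-u_i\|^2-\|w_i^+-u_i\|^2-\|w_i^+-w_i\|^2,\\ 2\eta\langle F_i(v),z_i-w_i^+\rangle&\le\|w_i^+-w_i\|^2-\|w_i^+-z_i\|^2-\|z_i-w_i\|^2 .\end{aligned}$$
Add these to
$$2\eta\langle F_i(z)-F_i(v),z_i-w_i^+\rangle\le\eta^2\|F_i(z)-F_i(v)\|^2+\|w_i^+-z_i\|^2.$$
This proves (4) for ExRM⁺. For SPRM⁺, also add the square of the nonexpansiveness bound $\|w_i^+-z_i\|\le\eta\|F_i(z)-F_i(v)\|$. That bound and (1) give $\|w^+-w\|+\|g(w)-x\|\le C\delta$.

Let $p=(w-z)/\eta+F(z)-F(v)$, so that $\|p\|\le C\delta$. By (6), $\ell_i(x)-p_i$ is a multiple of $\mathbf 1$ plus a nonnegative vector that vanishes on the support of $x_i$. Hence $x$ solves $\mathrm{VI}(\mathcal Z,\ell-p)$. This gives $\operatorname{Gap}(x)\le\|p\|\operatorname{diam}\mathcal Z$. In a polymatrix game, (5) gives the last claim. ∎

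**Proof of Lemma 2.** Sum (4) over the players with $u=z^\star$. Use the Minty inequality and $\|F(z)-F(v)\|^2\le\chi L^2\delta^2$. This shows that $\|w^t-z^\star\|^2+\|w^t-v^t\|^2$ decreases by at least $(1-\chi^2\eta^2L^2)\delta_t^2$ at step $t$. The remaining claims follow from Lemma 1. ∎

**Proof of Lemma 3.** The minimizers in $U(e)$ are $a_i=\max\{1,\|w_i\|/\|e_i\|\}$, and they are bounded. Let $u=(a_ie_i)_i$. Then $\|w-u\|+\|v-u\|\le C\sqrt{U(e)}$.

*Part 1.* Since $e\in E$, we have $F(u)\ge0$ and $\langle F(u),u\rangle=0$. So $u=\Pi_{\mathcal Z_\ge}(u-\eta F(u))$, and therefore $\|z-u\|\le\|w-u\|+\eta L\|v-u\|$. Together with (1), this gives the lower bound. For the upper bound, take $a=\|w_i\|_1$ in each minimum and use $\|g(w)-x\|\le C\delta$.

*Part 2.* By part 1, the numbers $a_i$, $\|w_i\|_1$, $\|v_i\|_1$, $\|z_i\|_1$ and $\|w_i^+\|_1$ differ by $O(\sqrt{U(e)})$. All of them are at least $1$. So exchanging them in the denominator of a term of size $O(\delta^2)$ costs $O(\delta^2\sqrt{U(e)})$.

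Multiply (4) by $\omega_i/a_i$, sum over $i$, and use (2). This gives
$$U^+(e)\le U(e)-2\eta\langle G(x),x-e\rangle-\delta_w^2+\chi\eta^2\|F(z)-F(v)\|_w^2+C\delta^2\sqrt{U(e)}.$$
Let $\mu_i=\min\{\|z_i\|_1,\|v_i\|_1\}\ge1$. Dividing block $i$ of both $z$ and $v$ by $\mu_i$ keeps them in $\mathcal Z_\ge$ and does not change $F$. Hence
$$\|F(z)-F(v)\|_w^2\le(\max_i\omega_i)L^2\sum_i\frac{\|z_i-v_i\|^2}{\mu_i^2}\le\kappa L^2\|z-v\|_w^2+C\delta^2\sqrt{U(e)}.\tag{7}$$
Finally, $\|z-v\|_w^2\le\chi\delta_w^2$. ∎

## B Proof of Theorem 1

Constants in this appendix do not depend on $\epsilon$, which is taken sufficiently small. For $y\in\mathcal Z_\ge$, we write $b_i(y)$ and $s_i(y)$ for the values at $g(y)$.

By Lemma 2, all of $w^t,v^t,z^t$ stay within $O(\epsilon)$ of $x^\star$. In particular, only $\mathsf B$-coordinates can be clipped by the positive part in (6).

Let $\lambda_i^t$ be the multiplier in (6) for $w_i^{t+1}$, and let $\lambda_t=\sum_i\lambda_i^t$. The Minty inequality says $\langle F(z^t),x^\star\rangle\le0$. Hence $\langle x^\star,w^{t+1}-w^t\rangle\ge\lambda_t$, and
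$$\sum_t\lambda_t=O(\epsilon).\tag{8}$$

**Step 1: comparison with a polymatrix game.** Let $\Gamma^0$ be the game that keeps only the terms $b_i(b_{i+1}-b_{i-1})$, with indices modulo $3$. Let $F^0$ be its regret operator. Each entry of $F-F^0$ is a polynomial in $(b,s)$ whose monomials have degree at least two and contain some $b_j$. So on an $O(\epsilon)$-neighborhood of $x^\star$ in $\mathcal Z_\ge$,
$$\|F(y)-F^0(y)\|\le C\epsilon\|b(y)\|,\qquad F^0\text{ is }(L+C\epsilon)\text{-Lipschitz}.\tag{9}$$

The game $\Gamma^0$ is zero-sum, and each player can secure loss $0$. At an equilibrium all losses are therefore $0$, which forces $b_{i+1}\ge b_{i-1}$ for all $i$. It follows that its equilibrium set is $E^0=\{b_1=b_2=b_3\}$, on which $F^0$ vanishes. For $e\in E^0$ with common value $\bar b$, the inner product in Lemma 3 (with $\omega_i=1$) is
$$\sum_i(b_i-\bar b)(b_{i+1}-b_{i-1})=0 .$$

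Let $D=\min_{e\in E^0}\sqrt{U(e)}$. As a minimum of uniformly Lipschitz functions, $D$ is Lipschitz in the state. Its value $D_t$ at $(w^t,v^t)$ is $O(\epsilon)$.

Consider one step *in $\Gamma^0$* from $(w^t,v^t)$, with residual $\delta$. The leading coefficient in Lemma 3(2) depends on the Lipschitz constant only through (7). Here (7) is applied to points within $O(\epsilon)$ of $x^\star$, so the constant in (9) may be used. This step therefore decreases $D^2$ by at least $c\delta^2$. Lemmas 1 and 3(1) give $D_t\le C\delta$, so the step contracts $D$ by a factor $1-c$. By (9), the actual step in $\Gamma$ satisfies
$$D_{t+1}\le(1-c)D_t+C\epsilon\big(\|b(v^t)\|+\|b(z^t)\|\big).\tag{10}$$

**Step 2: the stake is square-summable but not summable.** Let $S_t=\sum_iw_i^t(\mathsf B)$, which is $O(\epsilon)$. We claim that
$$b_i(y)=S_t/3+O(D_t+\epsilon S_t)\qquad\text{for }y\in\{w^t,v^t,z^t\}.\tag{11}$$
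Indeed, $g(w^t)$ and $g(v^t)$ are within $O(D_t)$ of a common point of $E^0$, and $\|w_i^t\|_1=1+O(\epsilon)$. This proves (11) for $w^t$ and $v^t$. With (9) it also gives $\|z^t-w^t\|\le\eta\|F(v^t)\|=O(D_t+\epsilon S_t)$, which proves (11) for $z^t$.

The $\mathsf B$-entries of $F$ sum to $P(b)=b_1b_2+b_2b_3+b_3b_1-3b_1b_2b_3$. By (6),
$$S_{t+1}\ge S_t-\eta P(b(z^t))+\lambda_t,\tag{12}$$
with equality if all coordinates of $w^{t+1}$ are positive.

We have $S_0>0$. Comparing $w^0$ with a nearest profile having $b=0$ gives $D_0\le C_0S_0$ for a constant $C_0\ge1$. If $S_t>0$ and $D_t\le C_0S_t$, then (10)–(12) give
$$S_{t+1}\ge S_t(1-CS_t)>0,\qquad \frac{D_{t+1}}{S_{t+1}}\le\Big(1-\frac c2\Big)\frac{D_t}{S_t}+C\epsilon\le C_0 .$$
By induction these bounds hold for all $t$. In particular, all the $b_i$ in (11) are $O(S_t)$. The first bound gives $1/S_{t+1}\le1/S_t+2C$, so $\sum_tS_t=\infty$.

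The second bound gives $D_t=O(\epsilon S_t)$ for all large $t$. For such $t$, all the $b_i$ in (11) are at least $S_t/4$. Then (12) is an equality, and $P(b(z^t))\ge S_t^2/16$. Summing (12) and using (8), we conclude that
$$\sum_tS_t^2<\infty,\qquad\sum_tb_3(z^t)=\infty.\tag{13}$$

**Step 3: an almost conserved energy.** For $i=1,2$, let $m_i(y)=y_i(\mathsf H)+y_i(\mathsf T)$ and $\xi_i(y)=y_i(\mathsf H)-y_i(\mathsf T)$. These coordinates are never clipped, so
$$\xi(z^t)=\xi(w^t)+2\eta\,[b_3(-s_2,s_1)](v^t),\qquad \xi(w^{t+1})=\xi(w^t)+2\eta\,[b_3(-s_2,s_1)](z^t).$$
By induction, $\|\xi(v^t)\|\le2\|\xi(w^t)\|$ and both increments are $O(S_t\|\xi(w^t)\|)$. Also $\|z^t-w^t\|$ and $\|w^{t+1}-w^t\|$ are $O(S_t)$.

Below, $m,\xi,s$ are evaluated at $w^t$. The symbol $\Delta$ denotes the change from $w^t$ to $w^{t+1}$, and $h=2\eta b_3(z^t)$. We have $s(z^t)=s+O(S_t\|\xi\|)$ and $\Delta m_i=2\eta J_i(x^t)+2\lambda_i^t$. Therefore
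$$\Delta\xi=h(-s_2,s_1)+O(S_t^2\|\xi\|),\qquad \Delta m=hs_1s_2(1,-1)+O(S_t^2+\lambda_t).\tag{14}$$

Let $r_i=\sqrt{m_i^2+\xi_i^2}$ and $I_t=\sum_{i=1}^2(r_i-m_i)$. Since $r_i-m_i=\xi_i^2/(r_i+m_i)$, the energy $I_t$ is comparable to $\|\xi\|^2$. The derivatives of $r_i-m_i$ satisfy
$$\partial_m,\ \partial_{mm}=O(\xi_i^2),\qquad\partial_\xi,\ \partial_{m\xi}=O(|\xi_i|),\qquad\partial_{\xi\xi}=O(1).$$
As $\Delta m=O(S_t)$ and $\Delta\xi=O(S_t\|\xi\|)$, the second-order Taylor remainder in $I_{t+1}-I_t$ is $O(S_t^2I_t)$. The error terms in (14) contribute $O((S_t^2+\lambda_t)I_t)$.

Using $\xi_i=s_i(m_i+w_i^t(\mathsf B))$, the main terms in (14) contribute
$$-hs_1s_2\Big(1+\frac{w_1^t(\mathsf B)}{r_1}\Big)+hs_1s_2\Big(1+\frac{w_2^t(\mathsf B)}{r_2}\Big)=O(S_t^2I_t).$$
Hence
$$I_{t+1}=\big(1+O(S_t^2+\lambda_t)\big)I_t.\tag{15}$$

**Step 4: conclusion.** We have $I_0>0$, and each factor in (15) is at least $1/2$. By (8) and (13), $I_t$ converges to a positive limit. So $\xi$, and with it $s$, stays bounded away from the origin.

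By (14), the polar angle of $\xi$ increases at step $t$ by
$$h\,\frac{\xi_1s_1+\xi_2s_2}{\|\xi\|^2}+O(S_t^2)=(1+O(\epsilon))h+O(S_t^2).$$
By (13), these increments tend to zero and sum to $+\infty$. Since $s$ lies in the same quadrant as $\xi$, it winds around the origin infinitely often.

Finally, let players 1 and 2 deviate to the better of $\mathsf H$ and $\mathsf T$, and let player 3 deviate to $\mathsf O$. This shows
$$\operatorname{Gap}(x)\ge b_3(|s_1|+|s_2|).\tag{16}$$
So the gaps are not summable, by (13). They tend to zero by Lemma 2. ∎

## C Proof of Proposition 3

**Part 1.** Player 2 always has loss $0$. Player 1 loses $1$ if both play their first actions, and $0$ otherwise. Any profile in which player 1 plays her second action is a Minty point.

Start with player 1 uniform and with player 2 placing probability $\epsilon$ on her first action. Player 2 never moves, and $\|F_1\|\le\epsilon$. So $\|z_1^t-w_1^0\|\le\eta\epsilon(t+1)$. Take $\epsilon=c/T$ with $c$ small. Then player 1's first action has probability at least $1/4$ for all $t<T$, and $\operatorname{Gap}(x^t)\ge\epsilon/4$.

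**Part 2.** Let player 1 play $(p_1,p_2,p_3)$, and let $b$ be the probability of player 2's first action. Set
$$J_1=b(p_2+2p_3),\qquad J_2=b(p_3-p_2).$$
The strategies $p=(1,0,0)$ and $b=0$ each guarantee loss exactly zero, and $J_1+J_2=3bp_3\ge0$. So they form a Minty point. Also $\operatorname{Gap}\ge p_2-p_3$.

Start from uniform $p$ and $b=\epsilon$. For $y\in\mathcal Z_\ge$, let $\psi(y)=y_1(2)-y_1(3)$. Let $t_\epsilon$ be the first time with $\psi(w^t)>1/20$.

Every entry of $F_1$ is at most $2b$. So if all coordinates of $w_1^t$ exceed $2\eta$, none is clipped in round $t$, and
$$\psi(z^t)=\psi(w^t)+\eta b(v^t),\qquad\psi(w^{t+1})=\psi(w^t)+\eta b(z^t).$$
Moreover, each coordinate of $w_1$ then falls by at most twice the increase in $\psi$. By induction, for all $t\le t_\epsilon$ we have $0\le\psi(w^t)\le1/10$, and the coordinates of $w_1^t$ are at least $1/3-2\psi(w^t)>2\eta$.

During this period $p_2\ge p_3$, so the first entry of $F_2$ is nonpositive. Player 2's first coordinate therefore stays at least $\epsilon$. Since the states are bounded, $b(z^t)\ge c\epsilon$, and so $t_\epsilon$ is finite. At that time $\psi(z^{t_\epsilon})>1/20$, which gives $\operatorname{Gap}(x^{t_\epsilon})\ge c$.

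For $\epsilon=0$ the initial state is a fixed point. By continuity, $t_\epsilon\to\infty$ as $\epsilon\to0$.

**Part 3.** Delete the action $\mathsf B$ of players 1 and 2 from $\Gamma$. Then $J_1=-J_2=b_3s_1s_2$ and $J_3=0$, and $x^\star$ is still a Minty point. Player 3 never moves, so $S_t=b_3$ is constant.

The derivations of (8) and (15) use only the Minty condition, closeness to $x^\star$, and $b_i=O(S_t)$. They therefore apply here. Fix a small $\epsilon$, and start from $s=(\epsilon/2,0)$ and $b_3=\epsilon/(2\sqrt T)$. Then $\sum_{t<T}(S_t^2+\lambda_t)=O(\epsilon)$, so $I_t\ge I_0/2$ for $t<T$. By (16), $\operatorname{Gap}(x^t)\ge c\epsilon^2/\sqrt T$ for all $t<T$. ∎

## D Proofs for Section 5

**Proof of Theorem 4.** Take $x^t=z^t$ and $U_t(e)=\|w^t-e\|^2+\|w^t-v^t\|^2$. The proof of (4), with a single block, gives
$$U_{t+1}(e)\le U_t(e)-2\eta\langle G(z^t),z^t-e\rangle-(1-\chi^2\eta^2L^2)\delta_t^2 .$$
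This is hypothesis (ii) of Proposition 2 for the operator $2\eta G$. With $e=x^\star$ it also bounds $\sum_t\delta_t^2$ uniformly.

Hypothesis (i) follows as in Lemma 3, because $e=\Pi_X(e-\eta G(e))$ for every solution $e$.

The point $z^t$ solves $\mathrm{VI}(X,G-p)$ for $p=(w^t-z^t)/\eta+G(z^t)-G(v^t)$, and $\|p\|\le C\delta_t$. So (5) gives (iii), and $\max_{y\in X}\langle G(z^t),z^t-y\rangle\le C\delta_t$. Also $\|w^{t+1}-w^t\|\le C\delta_t$.

Proposition 2 now bounds the series. In particular $w^t$ is a Cauchy sequence, and its limit is a solution by (iii). ∎

**Proof of Theorem 5.** Constants may now depend on $w^0$. We first recall why the norms $\rho_i^t=\|w_i^t\|$ are nondecreasing and bounded. These estimates are due to Zhang et al. (2025) and Sullins and Kash (2026).

Let $y_i^t=w_i^t-\ell_i(g(v^t))+\tau_i^t\mathbf 1$, so that $z_i^t=[y_i^t]^+$. Since $\|z_i^t\|=\|w_i^t\|$,
$$\pi_i^t\|z_i^t\|_1=\langle y_i^t-w_i^t,z_i^t\rangle=\tfrac12\|z_i^t-w_i^t\|^2.\tag{17}$$
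We can write $w_i^{t+1}=[y_i^t+h_i^t]^+$, where the centered prediction error $h_i^t$ is orthogonal to $z_i^t$ and has norm at most $C\|x^t-g(v^t)\|$. Then $\langle w_i^{t+1},z_i^t\rangle\ge(\rho_i^t)^2$ and $w_i^{t+1}\le[z_i^t+h_i^t]^+$. These give
$$\|w_i^{t+1}-z_i^t\|^2\le(\rho_i^{t+1})^2-(\rho_i^t)^2\le C\|x^t-g(v^t)\|^2.\tag{18}$$
The update also gives, for every $e\in\mathcal Z$,
$$\sum_i\omega_i\langle e_i,w_i^{t+1}-w_i^t\rangle\ge\langle G(x^t),x^t-e\rangle+\sum_i\omega_i\pi_i^t.\tag{19}$$

Let $R_T=\max_i\rho_i^T$. Taking $e=x^\star$ in (19) gives $\sum_{t<T}\sum_i\pi_i^t\le CR_T$. By (1), (17) and (18),
$$\sum_{t<T}\|x^t-g(v^t)\|^2\le C\sum_{t<T}\sum_i\big(\pi_i^t+\rho_i^{t+1}-\rho_i^t\big)\le CR_T .$$
Summing (18) yields $R_T^2\le C+CR_T$, so the norms are bounded. Consequently $\|z^t-w^t\|\to0$ and $\|x^t-g(v^t)\|\to0$. Since $\pi_i^t\ge0$, we have
$$z_i^t-w_i^t\ge\langle\ell_i(g(v^t)),x_i^t\rangle\mathbf 1-\ell_i(g(v^t))$$
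componentwise, and hence $\operatorname{Gap}(x^t)\to0$. So $x^t$ has a limit point $p\in E$.

Now define
$$U_t(e)=\sum_i\omega_i\big(\|e_i\|\rho_i^t-\langle e_i,w_i^t\rangle\big)=\sum_i\frac{\omega_i\|e_i\|\rho_i^t}{2}\Big\|\frac{e_i}{\|e_i\|}-\frac{w_i^t}{\rho_i^t}\Big\|^2 .$$
By (19), the inequality in Proposition 1 holds with the summable errors $\varepsilon_t=\sum_i\omega_i(\rho_i^{t+1}-\rho_i^t)$. The second expression for $U_t$, together with $\|z^t-w^t\|\to0$, shows that $U_t(p)\to0$ along a subsequence exactly when $x^t\to p$ along it. Proposition 1 gives $x^t\to p$. ∎
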